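# Conservative Learning on Noise-Free I.I.D. Data: Logarithmic Mistake Bounds and Their Price in the VC Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An interactive classifier is *conservative* if it retrains only when it is corrected and keeps nothing from the rounds it gets right. Suppose that instances are drawn independently from an unknown distribution and labeled by a member of a binary class of VC dimension $d$. A learner that keeps all of its data makes $O(d\log T)$ expected mistakes in $T$ rounds. This paper shows that conservative learners can match the dependence on $T$ but not the dependence on $d$. We give a conservative algorithm that makes $O(d^3d^*\log T)$ expected mistakes, where $d^*<2^{d+1}$ is a dual VC dimension. The algorithm may predict outside the class and need not be computationally efficient. We then construct, for every large $d$, a binary class on which every conservative learner makes $2^{\Omega(d^{1/3})}\log T$ expected mistakes under a worst-case distribution, for all sufficiently large $T$.

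**ACM Classification Keywords:** I.2.6 Artificial Intelligence: Learning—*Concept learning*

**Author Keywords:** Conservative learning, mistake bounds, random counterexamples, dual VC dimension

**General Terms:** Algorithms, Theory.

## INTRODUCTION

The TaskPredictor2 system of Shen et al. [15] watches a desktop, predicts when the user has switched activities, and lets the user correct the prediction. Its predecessors stored every example and retrained a batch SVM. TaskPredictor2 uses a variant of the Passive-Aggressive algorithm [5] that updates only after an error. Shen et al. suggest that this may even help accuracy, and they ask how much such a learner gives up relative to the best possible one. Their partial answer bounds the mistakes of one algorithm through the norm and hinge loss of a comparison vector. It does not say whether ignoring correctly classified examples is itself costly.

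Earlier work settles this question for adversarial data. Every deterministic worst-case mistake bound can be attained conservatively [11]. But such bounds are infinite even for thresholds on the line.

On noise-free i.i.d. data, the one-inclusion algorithm of Haussler, Littlestone, and Warmuth [10] makes $O(d\log T)$ expected mistakes, and some classes require this many. The algorithm uses its entire history. Aden-Ali et al. [1] point out that no conversion to conservative form is known for bounds that hold in expectation.

The closest results concern equivalence queries with random counterexamples, since the next error of a deployed classifier is such a counterexample. Angluin and Dohrn [2] and Braverman et al. [4] bound the number of queries through the size or the Littlestone dimension of the class. Głuch and Urbanke [8] reach error $\epsilon$ on any VC class with $d\cdot\mathrm{polylog}(1/\epsilon)$ queries, with a high power of the logarithm. They also describe an ideal procedure that would halve the error every $O(d)$ queries, but it requires knowing the error set.

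This leaves three questions:

- **Horizon:** Can a conservative learner achieve the rate $\log T$ on every binary VC class?
- **Dimension:** Can the factor in front of $\log T$ be linear, or at least polynomial, in $d$?
- **Silence:** Do the guarantees survive if the user overlooks some errors?

For noise-free i.i.d. data, Theorem 1 answers the first question with yes, and Theorem 2 answers the second with no. The answer to the third is yes when errors are reported independently, at a positive rate that may depend on the instance.

Several ingredients come from other work. Measuring a version space by its labelings of random tuples follows Goel et al. [9], who assume a known distribution (see also [16]). Approximating a mixture of hypotheses through the dual VC dimension follows Moran and Yehudayoff [12]. The lower bound uses Shamir's secret sharing [14] and a one-time-pad form of broadcast encryption [7].

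## LEARNING MODEL

Let $H$ be a class of classifiers on a domain $X$, which we take to be countable to avoid measurability questions. An unknown target $h^*\in H$ and an unknown distribution $D$ are fixed. In round $t$, an instance $x_t$ is drawn independently from $D$, and the learner predicts its label. After a wrong prediction, the learner receives the *correction* $(x_t,h^*(x_t))$. We distinguish two kinds of learner:

- A **conservative learner** deploys a deterministic classifier. It may change this classifier, or any other part of its state, only on receiving a correction. Its updates may be randomized.
- A **correction-only learner** predicts by an arbitrary function of $x_t$, $t$, a random seed, and the earlier corrections with their times.

Our algorithm is of the first kind. Our lower bound applies to the second kind, which includes the first.

For any classifier $f$, let $\mathcal G_f$ be the family of sets $\{x:h(x)\ne f(x)\}$ with $h\in H$. Its dual is the family of sets $\{g\in\mathcal G_f:x\in g\}$ with $x\in X$. Let $d\ge1$ bound the VC dimension of every $\mathcal G_f$, and let $d^*\ge1$ bound that of every dual. For binary labels we can take $d$ to be the VC dimension of $H$. For more labels it is the graph dimension. We can always take $d^*<2^{d+1}$ [3].

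We use two standard facts about a family of VC dimension at most $v\ge1$.

- It has at most $(en/v)^v$ traces on $n\ge v$ points [13].
- On $n$ i.i.d. points, the expected supremum over the family of the difference between empirical and true probability, in absolute value, is $O(\sqrt{v/n})$ [6]. We call this *uniform convergence*.

## A CONSERVATIVE LEARNING ALGORITHM

The algorithm keeps an incumbent classifier $f$, which is arbitrary at first. Let $G\in\mathcal G_f$ be its error set, and let $P$ be $D$ conditioned on $G$. Deploying $f$ yields independent samples from $P$. The difficulty is to repair most of $G$ without damaging the far larger region where $f$ is right.

### Scoring Function

The algorithm collects points known to lie outside $G$. Let $V$ consist of the members of $\mathcal G_f$ that avoid these points, so that $G\in V$.

The *pattern* of a set $g$ on a tuple $S=(s_1,\dots,s_m)\in G^m$ is $\{i:s_i\notin g\}$. For $U\subseteq\mathcal G_f$, let $Z(U,S)$ be the sum of $2^{-|\pi|}$ over the distinct patterns $\pi$ of members of $U$. Define

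$$\mathrm{doubt}(x,S)=\frac{Z(V_x,S)}{Z(V,S)},\qquad\text{where } V_x=\{g\in V:x\notin g\}.$$

A small doubt means that most plausible labelings of $S$ force $x$ to be an error of $f$. We measure progress by

$$\Psi(V)=\mathbb E_{S\sim P^m}\ln Z(V,S),\qquad 0\le\Psi(V)\le d\ln(em/d).$$

### Trials, Batches, and Stages

Let $\eta=1/100$, and let $C$ be a large absolute integer constant. Put $m=Cd$, $k=Cd^*$, and $R=\lceil 8d\ln(em/d)\rceil$. The algorithm has three components:

- A **trial** deploys $f$ until it has $km$ fresh corrections, which it arranges into tuples $S_1,\dots,S_k$. It picks $\hat h\in H$ consistent with the corrections in $S_1$ and forms
$$A=\Big\{x:\frac1k\sum_{j=1}^k\mathrm{doubt}(x,S_j)\le\eta\Big\}.$$
The *candidate* equals $\hat h$ on $A$ and $f$ elsewhere. It is deployed until its first correction. That correction is *old* if $f$ also errs on it, and *new* otherwise. A new correction lies in $A\setminus G$.
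- A **batch** runs $Cd$ trials with $V$ fixed. It then removes from $V$ every set containing one of the new corrections.
- A **stage** sets $V=\mathcal G_f$ and runs a uniformly random number of batches between $0$ and $R-1$. It then runs one last trial. If the correction to this last candidate is old, the candidate replaces $f$.

Write $\epsilon=D(G)$, and let $p(V)$ be the probability that a trial ends with a new correction.

**LEMMA 1.** *The expected $D$-mass of the points of $G$ on which the candidate errs is at most $2\eta\epsilon$.*

**LEMMA 2.** *If $p(V)\ge1/4$ and one batch turns $V$ into $V'$, then $\mathbb E\,\Psi(V')\le\Psi(V)-1$.*

Lemma 2 is the main step. A new correction rules out most of the pattern weight on the tuples that produced it. But it was selected using those tuples, so it might say nothing about other tuples. The dual dimension limits this effect.

**THEOREM 1.** *For every $h^*\in H$, every $D$, and every $T\ge2$, the algorithm makes $O(d^3d^*\log T)$ expected mistakes in $T$ rounds. Each stage uses $O(d^3d^*)$ corrections, and after $j$ stages the incumbent has expected error at most $2^{-j}$.*

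The proofs are in the Appendix. The algorithm does not need to know $T$.

For an example, consider classifiers that maximize a linear score with $n$ weights over $K\ge2$ labels, as TaskPredictor2 does over activity pairs. With a fixed tie-breaking rule, counting sign patterns of linear forms gives $d=O(n\log K)$ and $d^*=O(nK\log K)$. The bound is then $\mathrm{poly}(n,K)\log T$, with no margin assumption.

### Pragmatic Issues in Relying on Corrections

Shen et al. report that their main user ignored 42 of 138 predictions. A learner that treats silence as confirmation can therefore train on wrong labels. Our algorithm trains only on explicit corrections.

Suppose that an error at $x$ is reported independently with an unknown probability $q(x)\ge q_0>0$. Mark each round with probability $q(x_t)$, and report errors only in marked rounds. The marked rounds form an i.i.d. stream from the distribution proportional to $qD$, so Theorem 1 bounds the expected number of reports. The expected number of mistakes is at most $1/q_0$ times as large.

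## A LOWER BOUND FOR BINARY CLASSES

The factor $d^*$ can be exponential in $d$. We now show that it cannot be replaced by a polynomial.

### Ladders

Our building block hides a sequence of negative *traps* among points that look positive. A learner that tries to cover the positives meets the traps one level at a time.

Fix a sample budget $B\ge2$. A *ladder* of length $L$ consists of a finite set $X$ and a random *world*. The world specifies a distribution $P$ on $X$ and clues $\tau_1,\dots,\tau_L$. The first $j$ clues determine sets
$$\emptyset\ne N_j\subseteq M_j\subseteq X,$$
and we put $M_0=\emptyset$. Here $N_j$ holds the traps of level $j$, and $M_L$ is the true negative set. The set $M_j$ is a forecast of $M_L$. The forecasts need not be nested.

Given the world, draw a sample $S$ of $B$ points and one further point $p$ independently from $P$. An object is *$j$-visible* if it is a function of $S,\tau_1,\dots,\tau_j$ and of auxiliary randomness independent of the world, $S$, and $p$. The ladder has *slack* $\eta$ if two properties hold for each $j\in\{1,\dots,L\}$:

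- **Order.** For every $(j-1)$-visible function $r:X\to\mathbb R\cup\{\infty\}$,
$$\Pr\Big[\min_{N_{j+1}\cup\dots\cup N_L\cup\{p\}}r<\min_{N_j}r\Big]\le\eta.$$
- **Stability.** Every $(j-1)$-visible point lies in $M_{j-1}\triangle M_j$ with probability at most $\eta$.

Order says that, however the learner ranks the points, it reaches level $j$ no later than any deeper trap or fresh positive. Stability implies that each entry of $S$ lies in $M_j$ with probability at most $j\eta$.

Let $\Pi(n)$ be the largest number of traces that the possible values of $M_L$ leave on a set of at most $n$ points.

**LEMMA 3.** *Let $B=2^\ell\ge2$ and $0\le i\le\ell$. For every $\eta>0$ there is a ladder of length $2^i$ and slack $\eta$ with*
$$\Pi(n)\le\big(nB^{2i+1}\big)^{5i+2}.$$

Independent levels would each add to the VC dimension. The construction avoids this by letting a few later traps jointly decrypt the earlier levels. To resemble a positive, a trap must leave holes in its ciphertext at the positives the learner has stored. A point stops being negative when one of its holes is negative, so the remaining negatives can always perform the decryption.

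### The Price of Discarding Correct Examples

**THEOREM 2.** *There is an absolute constant $c>0$ with the following property. For every sufficiently large $d$ there are a binary class $H$ of VC dimension at most $d$ and a number $T_0$ such that, for every $T\ge T_0$ and every correction-only learner, some target in $H$ and some distribution force at least*
$$2^{c\,d^{1/3}}\ln T$$
*expected mistakes in $T$ rounds.*

Lemma 3 and Theorem 2 are proved in the Appendix. No limit is placed on computation or on the storage of corrections. Since the one-inclusion algorithm makes $O(d\log T)$ expected mistakes on the same class, expected mistake bounds cannot be converted to conservative form with only a polynomial loss in $d$.

The theorems also apply to equivalence queries with random counterexamples. By Theorem 1, $O(d^3d^*\log(1/\epsilon))$ queries suffice for expected error $\epsilon$. Conversely, deploying the $Q$ queries of such a learner and then its output causes at most $Q+\epsilon T$ expected mistakes. Taking $T=\lfloor1/\epsilon\rfloor$ shows that our class requires $2^{\Omega(d^{1/3})}\log(1/\epsilon)$ queries for small $\epsilon$. The ideal rate described in [8] is thus unattainable in general.

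## CONCLUSION

On noise-free i.i.d. data, every binary VC class can be learned from corrections alone with logarithmically many expected mistakes. For large $T$, the worst-case coefficient of $\log T$ lies between $2^{\Omega(d^{1/3})}$ and $2^{O(d)}$. For learners that keep all their data it is $\Theta(d)$.

The exact exponent remains open. The threshold $T_0$ in our construction is very large, and the hard distribution depends on $T$. Efficient algorithms, noisy corrections, and the temporal dependence of real desktop data are not addressed here.

## APPENDIX

If the algorithm deploys a classifier of error zero, it makes no further mistakes. For the analysis, we let a candidate of error zero receive a fictitious old correction, and we let an incumbent of error zero remain the incumbent in all later stages. The real run is a prefix of this extended run.

### Proof of Lemma 1

PROOF. Let $\mu_S$ be the distribution that gives each pattern $\pi$ of $V$ on $S$ probability $2^{-|\pi|}/Z(V,S)$. Draw $S^+=(S,x)$ from $P^{m+1}$.

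The patterns of $V$ on $S^+$ that contain $m+1$ have total weight $Z(V_x,S)/2$. Also $Z(V,S^+)\le\frac32Z(V,S)$. Hence
$$\mathrm{doubt}(x,S)\le3\,\mu_{S^+}(m+1\in\pi).$$

The entropy of $\mu_{S^+}$ in bits is $\mathbb E|\pi|+\log_2Z(V,S^+)\ge\mathbb E|\pi|$. It is at most the logarithm of the number of patterns. Since the entries of $S^+$ are exchangeable,
$$\mathbb E\,\mathrm{doubt}(x,S)\le\frac{3d\log_2(e(m+1)/d)}{m+1}\le\eta^2$$
for large $C$.

Markov's inequality gives $\mathbb E\,P(X\setminus A)\le\eta$. Uniform convergence for $\mathcal G_{h^*}$ gives $\mathbb E\,P(\hat h\ne h^*)\le\eta$. Adding these bounds and multiplying by $\epsilon$ proves the lemma. □

### Proof of Lemma 2

PROOF. Let $\nu(g)$ be the probability that a trial with version space $V$ ends with a new correction lying in $g$. The trials of a batch are i.i.d., and members of $V'$ contain none of their new corrections. By uniform convergence and Markov's inequality, with probability at least $1/2$,
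$$\nu(g)\le\eta\quad\text{for all }g\in V'.\tag{1}$$
Fix such a $V'$. Put $r(S)=Z(V',S)/Z(V,S)$ and $\bar r=\mathbb E\,r(S)$.

Consider an independent trial that still uses $V$. Let $S_1,\dots,S_k$ be its tuples, $x$ its final correction, and $E$ the event that $x$ is new. Given the tuples, draw $\pi_j\sim\mu_{S_j}$ independently of each other and of $x$. If some member of $V'$ has pattern $\pi_j$ on $S_j$, let $g_j$ be such a member, chosen by a fixed rule from $(S_j,\pi_j)$. Otherwise let $g_j=\emptyset$. The sets $g_j$ are i.i.d. We bound
$$W=\mathbb E\Big[1_E\cdot\frac1k\sum_j1[x\in g_j]\Big]$$
from both sides.

If $x\notin g_j$, then $\pi_j$ is either not a pattern of $V'$ or is a pattern of $V_x$. So, given the tuples and $x$, the probability that $x\in g_j$ is at least $r(S_j)-\mathrm{doubt}(x,S_j)$. On $E$ we have $x\in A$. The average of the $r(S_j)$ differs from $\bar r$ by at most $1/\sqrt k\le\eta$ in expectation. Therefore
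$$W\ge p(V)(\bar r-\eta)-\eta.$$

For a fixed point $u$, put $\phi(u)=\Pr[u\in g_1]$. Uniform convergence for the dual family gives
$$\mathbb E\sup_u\Big|\frac1k\sum_j1[u\in g_j]-\phi(u)\Big|\le\eta.$$
By (1), $\mathbb E[1_E\,\phi(x)]=\mathbb E\,\nu(g_1)\le\eta$. Hence $W\le2\eta$.

Since $p(V)\ge1/4$, the two bounds give $\bar r\le13\eta<e^{-2}$. By Jensen's inequality, $\Psi(V')-\Psi(V)\le\ln\bar r\le-2$. This happens with probability at least $1/2$, and $\Psi$ never increases. □

### Proof of Theorem 1

PROOF. Imagine running $R$ batches, which produce $V_0,\dots,V_R$. By Lemma 2,
$$\sum_{i<R}\Pr[p(V_i)\ge1/4]\le\Psi(V_0)\le R/8.$$
So the last trial of a stage ends with a new correction with probability at most $1/4+1/8$.

Suppose its candidate errs on mass $a$ inside $G$ and mass $b$ outside $G$. If $a+b>0$, the expected error of the next incumbent is
$$\frac a{a+b}(a+b)+\frac b{a+b}\,\epsilon=a+\epsilon\Pr[\text{the correction is new}].$$
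The right side is also correct when $a+b=0$. By Lemma 1, its average is at most $(2\eta+3/8)\epsilon\le\epsilon/2$. Thus the incumbent after $j$ stages has expected error at most $2^{-j}$.

A stage uses at most $Q=(RCd+1)(km+1)=O(d^3d^*)$ corrections, and it begins by deploying the incumbent. So stage $j+1$ incurs any mistake within the first $T$ rounds with probability at most $T2^{-j}$. The expected number of mistakes is at most
$$Q\sum_{j\ge0}\min(1,T2^{-j})\le Q(\log_2T+3).\qquad\square$$

### Proof of Lemma 3

PROOF. We may assume $\eta<1$. The *$\theta$-quantile* of a function on a finite set is the least $v$ such that at least a $\theta$ fraction of its values are at most $v$. Less than a $\theta$ fraction are then strictly below $v$. We also use Chebyshev's inequality in the following form: if pairwise independent events have probabilities summing to $\lambda$, then none occurs with probability at most $1/\lambda$.

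**Length one.** Let $X=F^2$ for a finite field $F$, and let $P$ be uniform. The clue is a uniformly random affine function, and $N_1=M_1$ is its graph.

Let $v$ be the $\theta$-quantile of $r$. Then $\Pr[r(p)<v]\le\theta$. The graph has one uniform point in each column, and these points are pairwise independent. So it misses $\{r\le v\}$ with probability at most $1/(\theta|F|)$. A $0$-visible point lies on the graph with probability $1/|F|$. Taking $\theta=\eta/2$ and $F$ large gives slack $\eta$. Two points determine a line, so $\Pi(n)\le\binom n2+n+1\le(nB)^2$.

**Parameters for doubling.** Suppose the lemma holds for length $L\le B/2$. Put $n_{L+1}=1$, and for $j=L,\dots,1$ put
$$n_j=\lceil8/\eta\rceil(n_{j+1}+\dots+n_{L+1}).$$
Let $n_*=n_1+\dots+n_{L+1}$. Take a ladder of length $L$ and slack $\eta'=\eta/(8n_*B^2)$, with ground set $X$. Put
$$\theta=\frac{\eta}{8n_*|X|},\qquad R=\Big\lceil\frac8{\eta\theta}\Big\rceil.$$
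Draw two independent worlds of this ladder, marked by superscripts $0$ and $1$.

**Layers.** Let $\sigma_1=M_L^0$. For $j=1,\dots,L$, construct layer $j$ as follows.

- Encode the possible values of $\sigma_j$ injectively in a finite abelian group $\Lambda_j$. Draw a uniformly random *pad* $Z_j:X\to\Lambda_j^R$.
- Take a finite field $F_j$ large enough for injective codes $\langle\sigma_j,Z_j\rangle$, and for nonzero injective codes $\langle z,\rho,\kappa\rangle$ of the triples in $X\times[R]\times\Lambda_j^X$.
- Draw $\alpha_j,\alpha'_j\in F_j$ independently and uniformly. Set $q_j(u)=\langle\sigma_j,Z_j\rangle+\alpha_ju+\alpha'_ju^2$ and $\sigma_{j+1}=q_j$.

The groups, fields, and codes do not depend on the random choices. Note that $\sigma_{j+1}$ determines $M_L^0$ and all of layers $1,\dots,j$.

**Points.** A point of the new ladder is
$$x=(w,z,b_1,c_1,\dots,b_L,c_L),$$
where $w,z\in X$, $b_j\in\Lambda_j^R$, and the *slot* $c_j$ lies in $[R]\times\Lambda_j^X\times F_j$. Write $c_j=(\rho,\kappa,y)$. The *holes* of $x$ at layer $j$ are the $v\in X$ with $\kappa(v)\ne Z_j(v)_\rho+\sigma_j$. Call $x$ *valid at layer $j$* if

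1. $b_i=Z_i(z)$ for all $i<j$,
2. $x$ has at most $B$ holes at layer $j$, and
3. $y=q_j(\langle z,\rho,\kappa\rangle)$.

A *filler* is a random tuple $(w,c_1,\dots,c_L)$ with $w\sim P^0$ and independent uniform slots. To draw from the new distribution $P$, draw a filler, draw $z\sim P^1$, and set $b_j=Z_j(z)$ for every $j$. The new world also contains independent lists $\Xi_1,\dots,\Xi_L$, where $\Xi_j$ has $n_j$ independent fillers. Let $\Xi_{L+1}$ consist of the filler of the fresh point $p$, and let $p^1$ be the $z$-coordinate of $p$.

**Levels.** For $j\le L$, the $j$th clue is $\tau_j^0$, and
$$N_j=\{x:w\in N_j^0\},\qquad M_j=\{x:w\in M_j^0\}.$$

Clue $L+j$ is $(\tau_j^1,q_j,\Xi_j)$. The set $M_{L+j}$ contains all points with $w\in M_L^0$. It also contains each point with $z\in M_j^1$ that is valid at some layer $i\le j$ and has no hole at that layer in $M_j^1$.

The set $N_{L+j}$ consists of the points $x$ such that

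- $z\in N_j^1$,
- $(w,c_1,\dots,c_{j-1})$ is a prefix of a filler in $\Xi_j$, and
- $x$ is valid at layer $j$ and has no hole at that layer in $M_j^1$.

The coordinates $b_j,\dots,b_L$ and $c_{j+1},\dots,c_L$ are unrestricted. These sets are determined by the required clues, and $\emptyset\ne N_{L+j}\subseteq M_{L+j}$.

For $j\le L$, a $(j-1)$-visible object of the new ladder is $(j-1)$-visible for world $0$. An $(L+j-1)$-visible object is $(j-1)$-visible for world $1$. In each case the other information it uses comes from randomness independent of that world and its samples.

**Stability.** At levels $j\le L$, Stability is inherited from world $0$.

Let $x$ be $(L+j-1)$-visible. The coefficient $\alpha_j$ is independent of $(x,\sigma_j,Z_j,\alpha'_j)$, so $x$ is valid at layer $j$ with probability at most $1/|F_j|\le1/R$. Otherwise its membership can change only if $M_{j-1}^1\triangle M_j^1$ contains $z$ or a hole at an earlier layer where $x$ is valid. These are at most $1+LB\le B^2$ visible points. The total probability is at most $1/R+B^2\eta'\le\eta$.

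**Order at levels $j\le L$.** Let $r^0(w)$ be the minimum of $r$ over points with first coordinate $w$. Then $\min_{N_j}r=\min_{N_j^0}r^0$. The first coordinate of any deeper trap, and that of $p$, lies in some $N_i^0$ with $i>j$ or comes from one of the $n_*$ fillers. Apply Order in world $0$ once for each filler, using its first coordinate as the fresh point. The failure probability is at most $n_*\eta'\le\eta$.

**Order at level $L+j$.** For $z\in X$, a prefix $\varphi=(w,c_1,\dots,c_{j-1})$, and a slot value $c$, let $r(z,\varphi,c)$ be the minimum of $r$ over points with these $z$ and $\varphi$, with $c_j=c$, and with $b_i=Z_i(z)$ for $i<j$. Let $r^*(z,\varphi)$ be its $\theta$-quantile as a function of $c$. Both functions are $(L+j-1)$-visible.

Put $N_>=N_{j+1}^1\cup\dots\cup N_L^1\cup\{p^1\}$, and let $\Xi_>$ combine $\Xi_{j+1},\dots,\Xi_{L+1}$. Identify fillers with their prefixes. We claim that, with probability at least $1-\eta$,
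$$\min_{N_{L+j+1}\cup\dots\cup N_{2L}\cup\{p\}}r\ \ge\ \min_{N_>\times\Xi_>}r^*\ \ge\ \min_{N_j^1\times\Xi_>}r^*\ \ge\ \min_{N_j^1\times\Xi_j}r^*\ \ge\ \min_{N_{L+j}}r.$$

For the first inequality, every point on the left has $z\in N_>$, has $b_i=Z_i(z)$ for $i<j$, and takes $(\varphi,c_j)$ from a filler in $\Xi_>$. The slot $c_j$ of such a filler is uniform and independent of $\varphi$ and of the visible information. A union bound over $z\in X$ and the fillers gives failure probability at most $|X|n_*\theta=\eta/8$.

The second inequality is Order in world $1$, applied to $z\mapsto\min_{\varphi\in\Xi_>}r^*(z,\varphi)$. It fails with probability at most $\eta'$.

For the third, condition on both worlds and the visible information. The values $\min_{z\in N_j^1}r^*(z,\varphi)$ are then i.i.d. over the fillers in $\Xi_j$ and $\Xi_>$. By symmetry, the inequality fails with probability at most $(n_{j+1}+\dots+n_{L+1})/n_j\le\eta/8$.

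For the fourth, condition also on $\Xi_j$, and fix a minimizing pair $(z,\varphi)$. Let $S^1$ be the set of $z$-coordinates in the sample $S$. The pad $Z_j$ is still uniform outside $S^1$. For each $\rho\in[R]$, set $\kappa^\rho(v)=Z_j(v)_\rho+\sigma_j$ for $v\notin S^1$, and give $\kappa^\rho$ independent uniform values on $S^1$. Put $y^\rho=q_j(\langle z,\rho,\kappa^\rho\rangle)$.

The tables $\kappa^\rho$ are independent and uniform. Given these tables and $Z_j$, the values $y^\rho$ are uniform and pairwise independent, because the evaluation points are distinct and nonzero. So, except with probability $1/(\theta R)\le\eta/8$, some slot $c=(\rho,\kappa^\rho,y^\rho)$ has $r(z,\varphi,c)\le r^*(z,\varphi)$. Its holes lie in $S^1$, which avoids $M_j^1$ except with probability $BL\eta'\le\eta/8$. The point attaining $r(z,\varphi,c)$ then belongs to $N_{L+j}$.

The failure probabilities sum to less than $\eta$.

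**Counting traces.** A *cell of layer $j$* is the set of all points sharing given values of $(z,b_1,\dots,b_{j-1},c_j)$, where these values are valid at layer $j$, $z\in M_L^1$, and no hole at layer $j$ lies in $M_L^1$. Then $M_{2L}$ is the union of $\{x:w\in M_L^0\}$ and the cells. There are two ways to decode:

- Three distinct cells of layer $j$ give three distinct points on the graph of $q_j$. They determine $\sigma_{j+1}$.
- Take a cell of layer $j$ with slot $(\rho,\kappa,y)$, and a cell of a later layer with coordinates $z'$ and $b'_j$. Since $z'\in M_L^1$, it is not a hole of the first cell. Hence $\sigma_j=\kappa(z')-(b'_j)_\rho$.

Fix a set $Y$ of at most $n$ points. A cell that meets $Y$ is specified by a point of $Y$ and a layer. If at most four cells meet $Y$, then they and the trace of $M_L^0$ on the first coordinates of $Y$ determine $M_{2L}\cap Y$.

Otherwise, specify five such cells with the highest layers $j_1\ge\dots\ge j_5$. These determine $M_L^0$ and layers $1,\dots,j_5$. Indeed, if $j_1=j_3$ or $j_3=j_5$, three of the cells have layer $j_3$. If $j_1>j_3>j_5$, the first and third cells give $\sigma_{j_3}$.

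All other cells that meet $Y$ have layer at most $j_5$. To identify them, it suffices to know the trace of $M_L^1$ on the $z$-coordinates of $Y$ and on their points' holes at valid layers up to $j_5$. This set is now determined and has at most $nB^2$ elements. So the new ladder has at most
$$(nL+1)^4\,\Pi(n)+(nL)^5\,\Pi(nB^2)\le(nB)^5\,\Pi(nB^2)$$
traces on $Y$. The stated bound follows by induction. □

### Proof of Theorem 2

PROOF. Take the ladder of Lemma 3 with $L=B=2^\ell$ and slack $\eta=1/(100L^2)$. Let $X$ be its ground set, and put
$$\delta=\frac1{100L},\qquad k=\Big\lfloor\frac{\ln T}{2\ln(1/\delta)}\Big\rfloor,\qquad\gamma=T^{-1/(4L+8)}.$$
Throughout, $o(1)$ refers to $T\to\infty$ with the ladder fixed.

**The class.** Let $F$ be a finite field with $|F|\ge100T$. Choose it large enough to encode the subsets of $X$ and to give distinct nonzero codes $\langle a,z\rangle$ to the pairs in $[k]\times X$. The instances are a symbol $\bot$ and the triples $(a,z,y)$ with $y\in F^{a-1}$. We call $a$ the *block*.

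A hypothesis is given by one world for each block and by lines $\lambda_i(u)=\alpha_iu+\beta_i$, where $\beta_i$ encodes the set $M_L$ of world $i$. A triple is *genuine* if $y_i=\lambda_i(\langle a,z\rangle)$ for all $i<a$. Write $[a,z]$ for this genuine triple. It has label $1$ if $z$ is outside the set $M_L$ of world $a$. Every other instance has label $0$.

Consider a labeling of $n$ instances with at least two positives. Specify two positives with the highest blocks $a\ge a'$. They determine $\lambda_1,\dots,\lambda_{a'-1}$. These lines determine all labels in blocks below $a'$, and they show which instances of block $a'$ are genuine. One trace of $M_L$ then determines the rest.

So there are at most $n^2\Pi(n)+n+1$ labelings, counting the all-zero labeling. Comparing this with $2^n$ shows that the VC dimension is $O(\ell^3)$.

Let $H$ be the union of these classes over $T$, placed on disjoint domains, with each hypothesis extended by zero. A shattered set has an all-one labeling, so it lies in one domain. Hence $H$ also has VC dimension $O(\ell^3)$.

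**The distribution.** Draw the worlds independently, and draw the slopes $\alpha_i$ independently and uniformly. Each round independently draws one *proposal*:

- A **decoy of rank $i$** for $(a,z)$, where $1\le i<a$, has probability $\gamma\delta^i$. It produces $(a,z,y)$ with $y_1,\dots,y_{i-1}$ taken from the lines and the other entries uniform.
- A **trap** $(a,j,z)$, where $j\in[L]$, has probability $\delta^a\gamma^{j+1}$. It produces $[a,z]$ if $z\in N_j\cap M_j\cap\dots\cap M_L$ in world $a$. Otherwise it produces $\bot$.
- A **positive of block $a$** has probability $\delta^a\gamma^{L+2}$. It produces $[a,z]$ with $z$ drawn from the distribution $P$ of world $a$.

With the remaining probability, which is at least $1-\gamma k|X|$, the round produces $\bot$. Given the worlds and lines, this is an i.i.d. stream labeled by a member of $H$.

We show that every learner makes at least $kL/2$ mistakes on average over this choice. We may assume that it makes at most $kL$ on average.

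**Removing mistakes on $\bot$.** Given its seed, the learner has a classifier fixed before each round. Modify the learner in rounds where that classifier labels $\bot$ with $1$. In such a round, it now predicts $0$ everywhere and proceeds as though it had been corrected on $\bot$.

Each such round costs the original learner a mistake with probability at least $1/2$. So it has at most $2kL$ of them in expectation. With probability at least $1-2kL\cdot\gamma k|X|=1-o(1)$, all of them produce $\bot$. In that case, every mistake of the modified learner is also a mistake of the original. We therefore analyze a learner that never errs on $\bot$, extended arbitrarily past round $T$.

**A simulation for block $a$.** Charge to $a$ the mistakes on traps and positives of block $a$ and on decoys of rank $a$. No mistake is charged twice.

Call a proposal *deep* if it is a trap or positive of a block above $a$, or a decoy of rank above $a$. Call it *current* if it is a trap or positive of block $a$. All other rounds are *ordinary*. From now on, $P,N_j,M_j,\tau_j$ refer to world $a$.

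Draw $p_1,\dots,p_L$ independently from $P$. We simulate the learner on the same proposals in phases $j=1,\dots,L$. To *skip* a round is to let it pass without a correction. In phase $j$:

- Ordinary rounds are played, with every decoy labeled $0$.
- Deep rounds are skipped.
- A trap $(a,i,z)$ is played as $[a,z]$ with label $0$ if $i\le j$ and $z\in N_i\cap M_i\cap\dots\cap M_j$. Otherwise it is skipped.
- A positive of block $a$ is played as $[a,p_j]$ with label $1$.

A phase ends at the first current round that is a mistake or a positive. The simulation stops after phase $L$, or earlier at the $L$th mistake on a decoy of rank $a$. We let the true stream use the same $p_j$. This is a valid coupling, because $p_j$ is used at most once and does not affect earlier rounds.

The seed, the proposals, and the instances and simulated labels of ordinary rounds are independent of world $a$. We treat them as auxiliary randomness. The state at the start of phase $j$ is a function of this randomness, of $p_1,\dots,p_{j-1}$, and of $\tau_1,\dots,\tau_{j-1}$. We now bound the probabilities of four bad events.

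*(i) A label is simulated wrongly.* Some decoy in the first $T$ rounds is genuine with probability at most $T/|F|\le0.01$. Some $p_j$ lies in $M_L$ with probability at most $L^2\eta$. A trap that ends phase $j$ is $j$-visible and lies in $M_j$. By Stability, it leaves some later $M_i$ with probability at most $L\eta$. Over all phases, the total is at most $0.03$.

*(ii) During phase $j$, the learner predicts $1$ on the positive $[a,p_j]$, or would predict $1$ on $[a,z]$ at a proposal $(a,i,z)$ with $i>j$ and $z\in N_i$.* Consider the *silent run*, which skips all non-ordinary rounds from the start of phase $j$ onward. It uses the same classifiers as the simulation through the last round of that phase.

Let $r(z)$ be the first round of the silent run in which the proposal is $(a,j,z)$ and the classifier labels $[a,z]$ with $1$. Put $r(z)=\infty$ if there is none. This function is $(j-1)$-visible, with $p_j$ serving as the fresh point and $p_1,\dots,p_{j-1}$ as part of the sample.

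Fix $z$. Consider the rounds in which the silent run labels $[a,z]$ with $1$ and the proposal is a positive of block $a$ or a trap $(a,i,z)$ with $i\ge j$. The classifier is fixed before the proposal is drawn. So the probability that there is a first such round and its proposal is not $(a,j,z)$ is at most $2\gamma$.

Thus, except with probability $2\gamma|X|$, an occurrence of (ii) in round $t$ gives a point $z\in N_{j+1}\cup\dots\cup N_L\cup\{p_j\}$ with $r(z)<t$. By Order, except with probability $\eta$, some $z'\in N_j$ then has $r(z')<t$. Since $N_j\subseteq M_j$, phase $j$ would have ended by round $r(z')$, which is a contradiction. Over all phases, (ii) has probability at most $L(2\gamma|X|+\eta)\le0.01+o(1)$.

*(iii) A deep round would cause a mistake.* The simulation ends by the $L$th positive of block $a$. A deep positive arrives before that with probability at most $2\delta L$.

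For the other deep proposals, note that the simulation is independent of $\alpha_a,\dots,\alpha_k$. Fix $(a',z)$ with $a'>a$, and condition on the simulated past. In $[a',z]$, and in any deep decoy for $(a',z)$, the entries $y_a,\dots,y_{a'-1}$ are jointly uniform. The earlier entries come from the lines. So each of these instances has the same conditional law as a decoy of rank $a$ for $(a',z)$.

The deep traps and decoys for $(a',z)$ have total probability at most $2\gamma\delta^{a+1}$, and the decoy of rank $a$ has probability $\gamma\delta^a$. Unless the decoy is genuine, which is covered by (i), a mistake on one of them requires predicting $1$. Summing over rounds, the expected number of such predictions is at most $2\delta$ times the expected number of simulated mistakes on decoys of rank $a$. That number is at most $L$. Hence (iii) adds at most $4\delta L=0.04$.

*(iv) The simulation is unfinished at round $T$.* A positive of block $a$ has probability at least $\delta^k\gamma^{L+2}\ge T^{-3/4}$ in each round. So this event has probability $o(1)$.

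**Conclusion.** Outside these events, the simulation and the true run receive the same corrections until the simulation stops. Here we use that every trap of level at most $j$ that produces a triple in the true stream is also played in phase $j$. Moreover, by (ii), every completed phase ends with a mistake. Under either stopping rule, at least $L$ mistakes are charged to $a$.

For large $T$, this happens to the original learner with probability at least $1/2$. Summing over the blocks gives at least
$$\frac{kL}2=\Omega\Big(\frac{L}{\ln L}\ln T\Big)$$
expected mistakes. Some fixed choice of worlds and lines forces at least this average. Finally, choose $\ell=\Theta(d^{1/3})$ so that $H$ has VC dimension at most $d$. □
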